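# Unbalanced Density Control with Noisy Measurements: Gaussian Optimality, Convex Solution, and Sphere Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article treats unbalanced density control (UDC) of a discrete-time linear system that is observed through noise. We construct a convex program that bounds the cost of every initial measure and every nonlinear output-feedback policy. The program decides exactly whether a Gaussian design is globally optimal, and its value is the optimal cost per agent in the limit of many agents. Both statements hold for all systems with invertible dynamics and a sufficiently concentrated target, and for all scalar systems whose target is narrower than the uncontrolled state. For a single agent, we show that the optimal mass in a small-noise limit determines the sphere-packing density of the state space. A numerical example is included.

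## 1. Introduction

Unbalanced density control (UDC) steers a measure through a linear system, while Kullback–Leibler (KL) penalties tie its initial and terminal values to two references. It was introduced by Nakashima, Ganguly and Kashima (2026a,b). For Gaussian references and state feedback, they prove that a Gaussian initial measure and an affine policy are optimal, and they compute both by convex programming.

In most applications, however, the controller sees only a noisy output. When the initial law is a prescribed Gaussian, a Kalman filter handles this (Chen et al., 2015; Ridderhof et al., 2020). In UDC the initial law is a decision variable, so it can be chosen to be easy to estimate. The estimation error is concave in that law, and convexity is lost.

This is the signalling effect of Witsenhausen (1968). For his scalar problem, Lu and Li (2026) recently determined when linear policies are optimal. Its block version was studied by Choudhuri and Mitra (2012) and Grover et al. (2015), and lattice policies are optimal within constant factors (Grover et al., 2013). These results concern one noisy measurement and quadratic costs. UDC has a sequence of vector measurements, and its terminal penalty charges for any non-Gaussian structure that survives until the final time.

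**Contributions:**

- We give a necessary and sufficient condition for a Gaussian design to be globally optimal, for any horizon (Theorem 8). Two convex programs decide it.
- We prove that one convex program gives the exact optimal cost per agent as the number of agents grows, whether or not Gaussian designs are optimal (Theorem 9).
- We show that a formula for the single-agent value would solve the sphere-packing problem in every dimension (Theorem 10).

The first two results assume a concentrated target (Assumption 1). They need no such assumption if the terminal penalty acts on second moments, as in covariance steering.

Several tools are borrowed. The covariance lifting follows Balci and Bakolas (2022). Relaxed Riccati equations with log-determinant costs appear in Tanaka et al. (2018) and Sabag et al. (2023). We also use superposition codes (Cover, 1972), rare large signals (Verdú, 1990), and the Jensen argument for soft covering (Hou and Kramer, 2013). The step specific to UDC is Proposition 6: optimality forces the terminal state to reveal no more of the code than the measurements do.

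## 2. Preliminary

We write $h$ for differential entropy, $\operatorname{Ent}$ for discrete entropy, and $I(\cdot\,;\cdot)$ for mutual information. For finite measures,
$$D_{\rm KL}(\pi\|\alpha)=\int\log\frac{d\pi}{d\alpha}\,d\pi-\int d\pi+\int d\alpha .$$
We use three standard facts (Cover and Thomas, 2006).

- **(P1)** If $\mathbb E XX^\top=\Sigma$, then $h(X)\le\frac12\log\det(2\pi e\Sigma)$.
- **(P2)** If $E$ takes at most $m$ values and is nonzero with probability $\epsilon$, then $\operatorname{Ent}(E)\le\epsilon\log(em/\epsilon)$ (Fano). Moreover, $h(X+E)\ge h(X|E)\ge h(X)-\operatorname{Ent}(E)$, even if $E$ depends on $X$.
- **(P3)** Consider a memoryless linear channel with nondegenerate Gaussian noise, and $\lceil e^{nR}\rceil$ codewords of length $n$ with i.i.d. Gaussian letters. If $R$ is below the mutual information per letter, the average decoding error tends to zero.

## 3. Problem Setup

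### 3.1 Unbalanced Density Control with Noisy Measurements

Fix $T\ge2$, put $N=T-1$, and consider
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+V^{1/2}w_k,\qquad k=1,\dots,N. \tag{1}$$
Here $x_k\in\mathbb R^d$, $C\ne0$, $V\succ0$, and the $w_k$ are standard Gaussian vectors, independent of each other and of $x_1$. A *policy* makes $u_k$ a measurable function of $y_1,\dots,y_k$ and an independent random seed. A *design* consists of a law $\mu$ for $x:=x_1$ and a policy. Let $\nu$ be the law of $x_T$ and $u=(u_1,\dots,u_N)$.

The references are $\alpha=c_\alpha\bar\alpha$ and $\beta=c_\beta\bar\beta$, where $\bar\alpha,\bar\beta$ are Gaussian laws with covariances $\Sigma_\alpha,\Sigma_\beta\succ0$. The problem is to minimize
$$c\,\mathbb E\|u\|^2+\gamma D_{\rm KL}(c\mu\|\alpha)+\gamma D_{\rm KL}(c\nu\|\beta) \tag{2}$$
over masses $c>0$ and designs. The mass separates as it does under state feedback. For a given design the best mass is $c=\sqrt{c_\alpha c_\beta}\,e^{-J/2}$, with cost $\gamma(c_\alpha+c_\beta-2c)$, where
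$$J=\gamma^{-1}\mathbb E\|u\|^2+D_{\rm KL}(\mu\|\bar\alpha)+D_{\rm KL}(\nu\|\bar\beta). \tag{3}$$
It therefore suffices to minimize $J$.

After subtracting the effect of its past inputs, the controller observes $\eta_k$, where
$$\eta_k=H_kx+w_k,\qquad H_k=V^{-1/2}CA^{k-1},\qquad x_T=Fx+\mathcal Bu. \tag{4}$$
Here $F=A^N$ and $\mathcal B=[A^{N-1}B\ \cdots\ B]$. Let $\mathcal O_k$ stack $H_1,\dots,H_k$, and put $\mathcal O=\mathcal O_N$, $G_k=\mathcal O_k^\top\mathcal O_k$ and $G_0=0$.

The cost $J$ is the cost of the centered design for centered references, plus a convex quadratic function of $(\mathbb Ex,\mathbb Eu)$. The two parts can be minimized independently, so we assume from now on that $\bar\alpha$ and $\bar\beta$ are centered. We write
$$\Psi_\beta(\Sigma)=D_{\rm KL}(\mathcal N(0,\Sigma)\|\bar\beta)=\tfrac12\big(\operatorname{tr}\Sigma_\beta^{-1}\Sigma-d-\log\det\Sigma_\beta^{-1}\Sigma\big),$$
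and define $\Psi_\alpha$ in the same way.

### 3.2 Many Agents and Moment Penalties

The problem with $n$ agents is (2) for $n$ copies of (1), with references $\alpha^{\otimes n}$ and $\beta^{\otimes n}$. The initial law and the policy may couple the agents. Put $p_n=\frac1n\inf J$.

Define $q_n$ in the same way, with the last term of (3) replaced by the *moment penalty*
$$n\,\Psi_\beta\Big(\frac1n\sum_{i=1}^n\mathbb E\,x_T^ix_T^{i\top}\Big).$$
Subadditivity of entropy, (P1) and convexity give $q_n\le p_n$. Product designs give $p_n\le p_1$ and $q_n\le q_1$.

## 4. Convex Formulation

### 4.1 Relaxation of the Riccati equation

Let $\mathcal Z$ be the set of tuples $z=(D_k,\Sigma_k,S_k,Y_k)_k$ with $D_0,\dots,D_N\succ0$ and $D_T:=0$ that satisfy, for $k=1,\dots,N$,
$$D_k\preceq(D_{k-1}^{-1}+H_k^\top H_k)^{-1}, \tag{5}$$
$$\begin{gathered}M_k:=\begin{bmatrix}\Sigma_k&S_k^\top\\S_k&Y_k\end{bmatrix}\succeq0,\qquad \Sigma_1=D_0-D_1,\\ \Sigma_{k+1}=[A\ B]M_k[A\ B]^\top+A^k(D_k-D_{k+1})(A^k)^\top.\end{gathered} \tag{6}$$
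The set $\mathcal Z$ is convex, because (5) is equivalent to
$$\begin{bmatrix}D_{k-1}-D_k&D_{k-1}H_k^\top\\H_kD_{k-1}&I+H_kD_{k-1}H_k^\top\end{bmatrix}\succeq0 .$$
Let $\mathcal Z_{\rm G}$ be the subset on which (5) is an equality for every $k$. Define
$$\begin{aligned}f(z)&=\gamma^{-1}\sum_{k=1}^N\operatorname{tr}Y_k+\Psi_\alpha(D_0)+\Big[\tfrac12\log\det D_0-\Phi(D)\Big]+\Psi_\beta(\Sigma_T),\\ \Phi(D)&=\tfrac12\sum_{k=1}^N\log\det(I+H_kD_{k-1}H_k^\top)+\tfrac12\log\det D_N .\end{aligned} \tag{7}$$
The function $\Psi_\alpha(D_0)+\frac12\log\det D_0$ is affine, so $f$ is convex. Put
$$p^*=\min_{\mathcal Z}f,\qquad p^{\rm G}=\min_{\mathcal Z_{\rm G}}f .$$
Both minima are attained. Indeed, all four terms of $f$ are nonnegative, the bracket by (5). A bound on $f$ therefore bounds $Y_k$, $D_0^{\pm1}$, $D_N^{-1}$ and $\Sigma_T^{\pm1}$, and then (5) and (6) bound the remaining variables.

**Proposition 1 (Moments are feasible).** *Let $x,u$ be square integrable. Let $(\mathcal F_k)$ be a filtration, with $\mathcal F_0$ trivial, such that $\eta_k,u_k$ are $\mathcal F_k$-measurable and $w_k$ is independent of $(x,\mathcal F_{k-1})$. Put*
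$$e_0=x,\qquad e_k=x-\mathbb E[x|\mathcal F_k],\qquad \xi_k=\mathbb E[x_k|\mathcal F_k].$$
*Let $D_k$, $M_k$, $\Sigma_T$ be the second-moment matrices of $e_k$, $(\xi_k,u_k)$, $x_T$. If $D_N\succ0$, they form a point of $\mathcal Z$.*

*Proof.* The vector $H_ke_{k-1}+w_k$ is $\mathcal F_k$-measurable. The best linear estimate of $e_{k-1}$ from it has the right side of (5) as its error matrix. The conditional expectation does at least as well, which proves (5).

Put $e_T=0$ and $\xi_T=x_T$. Since $x_k-\xi_k=A^{k-1}e_k$,
$$\xi_{k+1}=A\xi_k+Bu_k+A^k(e_k-e_{k+1}).$$
The difference $e_k-e_{k+1}$ has zero mean given $\mathcal F_k$ and second moment $D_k-D_{k+1}$. Together with $\xi_1=x-e_1$, this proves (6). ∎

To interpret a general point of $\mathcal Z$, we use a *layered model*. Given $\Gamma_0\succeq\dots\succeq\Gamma_N\succ0$, put $\tau_k=\Gamma_{k-1}-\Gamma_k$ and
$$x=s_1+\dots+s_N+r,\qquad s_k\sim\mathcal N(0,\tau_k),\quad r\sim\mathcal N(0,\Gamma_N),$$
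with independent summands. The controller is told $s_k$ at time $k$, so $\mathcal F_k=\sigma(\omega,s_{\le k},\eta_{\le k})$, where $\omega$ is a centered Gaussian seed. It uses a causal linear policy
$$u=K\eta+\sum_kK_ks_k+\omega .$$
The model is an admissible design when all $\tau_k$ vanish.

Gaussian conditioning gives
$$D_k=(\Gamma_k^{-1}+G_k)^{-1},\qquad e_k=D_k\Gamma_k^{-1}\Big(r+\sum_{j>k}s_j\Big)-D_k\mathcal O_k^\top w_{\le k}. \tag{8}$$
Substituting (8) in (7) and telescoping, we obtain
$$\Phi=\tfrac12\log\det\Gamma_N+\sum_kR_k,\qquad R_k:=I(s_k;\eta_{\le k}|s_{<k})=\tfrac12\log\frac{\det(I+G_k\Gamma_{k-1})}{\det(I+G_k\Gamma_k)}. \tag{9}$$
We also put $W_k(\Gamma)=\mathcal O_k^\top(I+\mathcal O_k\Gamma\mathcal O_k^\top)^{-1}\mathcal O_k$ and $W_k=W_k(\Gamma_{k-1})$.

**Proposition 2 (Realization).** *Every $z\in\mathcal Z$ consists of the moments of a layered model. All $\tau_k$ vanish if and only if $z\in\mathcal Z_{\rm G}$.*

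*Proof.* Put $\Lambda_k=D_k^{-1}-G_k$. Then (5) reads $0\prec\Lambda_0\preceq\dots\preceq\Lambda_N$. Take $\Gamma_k=\Lambda_k^{-1}$ and $u_k=S_k\Sigma_k^\dagger\xi_k+\omega_k$, with independent $\omega_k\sim\mathcal N(0,Y_k-S_k\Sigma_k^\dagger S_k^\top)$. By (8), Proposition 1 and induction on $k$, the moments are those of $z$. ∎

Together with an entropy estimate, these two propositions bound the cost of every design.

**Theorem 3 (Global lower bound).** *For every $n$,*
$$p^*\le q_n\le p_n\le p^{\rm G}.$$
*For one agent, $p^{\rm G}$ is the least value of $J$ over Gaussian initial laws and arbitrary policies.*

*Proof.* Take a design of finite cost for the moment penalty. Its initial law has finite entropy and finite second moments. Let $\mathcal F_k$ be generated by the seed and the measurements of all agents up to time $k$, and let $z^i$ be the moments of agent $i$. We have
$$h(x)=I(x;\eta)+h(x|\eta)=\sum_k\big[h(\eta_k|\eta_{<k})-h(w_k)\big]+h(x|\eta).$$
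Subtract the conditional means, drop the conditioning, and apply (P1) to each agent. This gives $D_N^i\succ0$ and
$$h(x)\le\sum_i\Big[\Phi(D^i)+\tfrac d2\log2\pi e\Big].$$
By Proposition 1, each $z^i$ lies in $\mathcal Z$. By concavity of $\Phi$, the cost is at least $nf(\frac1n\sum_iz^i)\ge np^*$.

If $n=1$ and $\mu$ is centered Gaussian, the moments lie in $\mathcal Z_{\rm G}$, so $J\ge p^{\rm G}$. Conversely, Proposition 2 realizes each $z\in\mathcal Z_{\rm G}$ by a linear Gaussian design with $J=f(z)$. ∎

### 4.2 Separation of the optimization

Let $z$ minimize $f$ over $\mathcal Z$ or over $\mathcal Z_{\rm G}$, and fix a layered model for it. Define
$$Q=\Sigma_\beta^{-1}-\Sigma_T^{-1},\qquad \ell(x,u)=x^\top\Sigma_\alpha^{-1}x+\tfrac2\gamma\|u\|^2+(Fx+\mathcal Bu)^\top Q(Fx+\mathcal Bu).$$
Replacing $\Psi_\beta$ by its tangent at $\Sigma_T$ turns $f$ into
$$f_Q=\tfrac12\mathbb E\,\ell(x,u)-\Phi(D)+\text{const}. \tag{10}$$
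This convex function lies below $f$ and agrees with it to first order at $z$. For fixed $D$, the remaining variables range over a convex set. Hence the policy of $z$ minimizes $\mathbb E\ell$ among all adapted square-integrable controls.

Call $\ell$ *proper* if $\ell(x,\cdot)$ is bounded below for every $x$. In that case, minimizing successively over $u_N,\dots,u_1$ gives
$$\ell(x,u)=x^\top\Theta_0x+\sum_{k=1}^N\|Z_ku-L_kx\|^2,\qquad \Theta_k:=L_k^\top L_k. \tag{11}$$
Here $Z_ku$ depends only on $u_{\le k}$, and a suitable choice of $u_k$ makes the $k$-th square vanish. The matrices $\Theta_1,\dots,\Theta_N$ are the usual LQG weights on the estimation errors. Put
$$g(D)=\tfrac12\sum_{k=0}^N\operatorname{tr}\Theta_kD_k-\Phi(D).$$
In the variables $\Lambda_j=D_j^{-1}-G_j$, differentiation gives
$$\nabla_{\Lambda_j}(2g)=D_j-D_j^+-D_j\Theta_jD_j, \tag{12}$$
where $D_j^+=(\Lambda_j+G_{j+1})^{-1}$ for $j<N$ and $D_N^+=0$.

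Let $\mathcal U_k$ be the space of input sequences that vanish before time $k$.

**Proposition 4 (Elimination of the policy).** *Suppose that $\ell$ is proper, and put $P=\Theta_0-\Sigma_\alpha^{-1}$.*

*(a) For all $z'\in\mathcal Z$, $f(z')-f(z)\ge g(D')-g(D)$. If $z$ minimizes over $\mathcal Z$, then $D$ minimizes $g$ subject to (5).*

*(b) $F^\top Qx_T=Px+\sum_{j=1}^N\Theta_je_j$.*

*(c) If $z$ minimizes over $\mathcal Z_{\rm G}$, then $\sum_{j=0}^ND_j\Theta_jD_j=D_0$, and for every $v\in\mathbb R^d$,*
$$\min_{b\in\mathcal U_k}\ell(v,K\mathcal Ov+b)-v^\top W_kv=v^\top D_0^{-1}\Big(D_k-\sum_{j=k}^ND_j\Theta_jD_j\Big)D_0^{-1}v .$$
*At a minimizing $b$, the vector $a=Fv+\mathcal B(K\mathcal Ov+b)$ satisfies*
$$F^\top Qa=\Big(P+\sum_{1\le j<k}\Theta_jD_jD_0^{-1}\Big)v.$$

*Proof.* For every adapted control,
$$\mathbb E\|Z_ku-L_kx\|^2=\mathbb E\|Z_ku-L_k(x-e_k)\|^2+\operatorname{tr}\Theta_kD_k .$$
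A causal linear policy makes the first term on the right vanish for all $k$. With (10), this proves (a). It also shows that the policy of $z$ satisfies $Z_ku-L_kx=-L_ke_k$. Differentiating (11) in $x$ then gives (b).

For (c), vary $D_0$ while keeping the policy fixed. This stays in $\mathcal Z_{\rm G}$, where $\Phi=\frac12\log\det D_0$. Stationarity gives $\ell(v,K\mathcal Ov)=v^\top D_0^{-1}v$.

Conditioning on $x=v$ and using (8) gives $Z_jK\mathcal Ov-L_jv=-L_jD_jD_0^{-1}v$. Substitution in (11) proves the first identity. Minimizing over $b\in\mathcal U_k$ removes exactly the squares with $j\ge k$. Since $W_k=D_0^{-1}(D_0-D_k)D_0^{-1}$, the second identity follows. The formula for $a$ follows by differentiating (11) in $x$. ∎

### 4.3 Information in the terminal state

Fix $\kappa>0$ with $\kappa G_N\preceq\Sigma_\alpha^{-1}$.

**Proposition 5 (Concentrated targets).** *Let $A$ be invertible. There is $\varepsilon_0>0$, depending only on $A,B,C,V,T,\gamma,\Sigma_\alpha$, such that the following hold whenever $\Sigma_\beta\preceq\varepsilon_0I$.*

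*(a) Every minimizer over $\mathcal Z$ satisfies $(FD_NF^\top)^{-1}\preceq(1+\kappa)Q$.*

*(b) Every minimizer over $\mathcal Z_{\rm G}$ satisfies $\Sigma_T^{-1}\preceq(1+\kappa)Q$.*

*Proof.* Write $f=f_1-\frac12\log\det D_N+\Psi_\beta(\Sigma_T)$. The convex function $f_1$ does not involve $\Sigma_\beta$. It is bounded below on $\mathcal Z$, because $D_k\preceq D_0$ and the trace dominates the logarithms. Note also that $FD_NF^\top\preceq\Sigma_T$ by (6).

For $0\prec X\preceq I$, let $z^X\in\mathcal Z_{\rm G}$ have $D_0=X$ and zero control. It has terminal covariance $FXF^\top$ and $D_N^X=(X^{-1}+G_N)^{-1}$. The values $f_1(z^X)$ are bounded.

(a) First-order optimality in the direction of $z^X$, together with $\operatorname{tr}Q\Sigma_T\ge-d$, gives
$$\operatorname{tr}(D_N^{-1}D_N^X)-\operatorname{tr}(F^\top QFX)\le\kappa_1,$$
with $\kappa_1$ independent of $\Sigma_\beta$ and $X$. Fix $t\in(0,1]$ with $t\|G_N\|\le\kappa/2$. For $X\preceq tI$ we have $D_N^X\succeq X/(1+\kappa/2)$. Letting $X\to tvv^\top$ for unit vectors $v$, we obtain
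$$\Sigma_\beta^{-1}-Q=\Sigma_T^{-1}\preceq(FD_NF^\top)^{-1}\preceq(1+\kappa/2)(Q+\kappa_2I),$$
with $\kappa_2$ independent of $\Sigma_\beta$. Comparing the two ends shows that $\lambda_{\min}(Q)\to\infty$ as $\|\Sigma_\beta\|\to0$. The last inequality then proves (a).

(b) Put $\Xi=\Sigma_\beta^{-1/2}\Sigma_T\Sigma_\beta^{-1/2}$ and $\varphi(\Xi)=\frac12\operatorname{tr}\Xi-\log\det\Xi$. This function has compact sublevel sets and the unique minimizer $2I$. Moreover,
$$\Psi_\beta(\Sigma_T)-\tfrac12\log\det\Sigma_T=\varphi(\Xi)-\tfrac d2-\tfrac12\log\det\Sigma_\beta .$$
Take $X=2F^{-1}\Sigma_\beta F^{-\top}$ and let $\|\Sigma_\beta\|\to0$. The inequality $f(z)\le f(z^X)$ and the lower bound on $f_1$ give $\varphi(\Xi)=O(1)$. Hence $\Sigma_T\to0$ and $D_N\to0$. Since $D_0^{-1}=D_N^{-1}-G_N$, also $D_0\to0$ and $\det D_0/\det D_N\to1$.

Now use the sharper comparison
$$\Psi_\alpha(D_0)+\Psi_\beta(\Sigma_T)\le f(z)\le\Psi_\alpha(X)+\Psi_\beta(2\Sigma_\beta).$$
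It gives $\varphi(\Xi)\le\varphi(2I)+o(1)$, so $\Xi\to2I$. Claim (b) reads $\Xi^{-1}\preceq(1+\kappa)(I-\Xi^{-1})$, and it follows. ∎

**Assumption 1.** One of the following holds:

- **(A1)** $A$ is invertible and $\Sigma_\beta\preceq\varepsilon_0I$.
- **(A2)** $d=1$ and $\Sigma_\beta<A^{2N}\Sigma_\alpha$.

Neither controllability nor observability is required. For a minimizer over $\mathcal Z_{\rm G}$, the following inequality will be decisive:
$$\ell(v,K\mathcal Ov+b)\ge v^\top W_kv\qquad\text{for all }k,\ v\in\mathbb R^d,\ b\in\mathcal U_k. \tag{13}$$

**Proposition 6 (The terminal state hides the layers).** *Let Assumption 1 hold.*

*(a) If $z$ minimizes over $\mathcal Z$, then $I(s_k;x_T|s_{<k})\le R_k$ for all $k$.*

*(b) If $z$ minimizes over $\mathcal Z_{\rm G}$ and (13) fails, then it fails at some $(k,v,b)$ for which $a=Fv+\mathcal B(K\mathcal Ov+b)$ satisfies $a^\top\Sigma_T^{-1}a\le v^\top W_kv$.*

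*Proof.* Put $\Omega_k=\operatorname{Cov}(x_T|s_{<k})$. The error $e_N$ is independent of $\mathcal F_N$, and $x_T-Fe_N$ is $\mathcal F_N$-measurable. Hence $\Omega_k\succeq FD_NF^\top\succ0$. In case (b), $\Omega_k=\Sigma_T$.

Let $\mathcal A_k$ be the coefficient of $s_k$ in $x_T$. The two sides of (a) equal $-\frac12\log\det(I-\tau_k^{1/2}X\tau_k^{1/2})$, with $X=\mathcal A_k^\top\Omega_k^{-1}\mathcal A_k$ and $X=W_k$ respectively. Both claims thus reduce to
$$a^\top\Omega_k^{-1}a\le v^\top W_kv, \tag{14}$$
where in case (a) we take $v\in\operatorname{range}\tau_k$, $b=K_kv$ and $a=\mathcal A_kv$.

*Proof under (A1).* In case (a), replace $\tau_k$ by $\tau_k-tvv^\top$ for small $t>0$, keeping the policy. By (9), (10) and optimality,
$$\ell(v,K\mathcal Ov+b)\le v^\top\Big[W_k+\sum_{j<k}\big(W_j(\Gamma_{j-1})-W_j(\Gamma_j)\big)\Big]v\le v^\top W_kv .$$
The second inequality holds because $W_j(\cdot)$ is decreasing. In case (b), $\ell(v,K\mathcal Ov+b)\le v^\top W_kv$ holds at any triple violating (13). In both cases Proposition 5 gives
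$$a^\top\Omega_k^{-1}a\le(1+\kappa)a^\top Qa\le(1+\kappa)v^\top(W_k-\Sigma_\alpha^{-1})v\le v^\top W_kv,$$
since $\kappa W_k\preceq\kappa G_N\preceq\Sigma_\alpha^{-1}$.

*Proof under (A2).* We first show that $Q>0$. Suppose that $Q\le0$, that is, $\Sigma_T\le\Sigma_\beta$. Comparison with zero control gives
$$\tfrac2\gamma\mathbb E\|u\|^2+Q\Sigma_T\le QF^2D_0 .$$
Hence $F^2D_0\le\Sigma_T$; when $Q=0$, this is because $u=0$. By (A2), $D_0<\Sigma_\alpha$, and so $\mathbb E\ell\le D_0/\Sigma_\alpha<1$.

On the other hand, $\mathbb E\ell$ is the sum of a contribution from $(s,r)$ and one from $(w,\omega)$. The second is nonnegative, since $\ell(0,\cdot)\ge0$; otherwise adding a constant to $u$ would lower $\mathbb E\ell$. Scale all $\Gamma_k$ by $1+t$, keeping the policy. Stationarity shows that the first contribution equals $d(2\Phi)/dt$, which is at least $1$ by (9). This contradiction proves $Q>0$.

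Thus $\ell$ is proper and $P\ge0$. Put $\zeta=FQx_T$ and
$$c_k=P+\sum_{1\le j<k}\Theta_jD_j/\Gamma_j,\qquad k=1,\dots,N+1 .$$
These numbers are nonnegative and nondecreasing. By (8) and Proposition 4(b), $c_k$ is the coefficient of $s_k$ in $\zeta$, and $c_{N+1}$ is that of $r$. In case (b) we take the minimizing $b$, so $FQa=c_kv$ in both cases. We claim that
$$c_k\le G_k,\qquad c_{N+1}\ge c_k+1/\Gamma_N. \tag{15}$$
This implies (14), because
$$\begin{aligned}\operatorname{Var}(\zeta|s_{<k})&\ge c_k^2(\Gamma_{k-1}-\Gamma_N)+c_{N+1}^2\Gamma_N\ge c_k^2\Gamma_{k-1}+2c_k\\&\ge c_k^2(\Gamma_{k-1}+1/G_k)=c_k^2/W_k .\end{aligned}$$

In case (a) we may assume $\tau_k>0$. Raising $\Lambda_j$ by $t/D_j^2$ for all $j<k$ preserves the order of the $\Lambda_j$ for small $t>0$. Hence (12) gives
$$c_k\le\sum_{j=0}^{k-1}\Theta_j\le\sum_{j=0}^{k-1}\frac{D_j-D_j^+}{D_j^2}\le\sum_{j=0}^{k-1}(G_{j+1}-G_j)=G_k .$$
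Let $l\ge k$ be the last index with $\tau_l>0$. Lowering $\Lambda_l=\dots=\Lambda_N$ together gives $\sum_{j\ge l}\Theta_jD_j^2\ge D_l$. The $D_j$ are nonincreasing, so $\sum_{j\ge l}\Theta_jD_j\ge1$. This proves (15) in case (a).

In case (b), Proposition 4(c) gives
$$\sum_{j\ge k}\Theta_jD_j^2>D_k,\qquad\sum_{j=0}^{k-1}\Theta_jD_j^2<D_0-D_k=G_kD_0D_k .$$
Divide both by $D_0D_k$ and use the monotonicity of $D_j$ to obtain (15). ∎

## 5. Global Solution Method to UDC

### 5.1 Restriction to Gaussian marginals

We test a Gaussian design by adding a rare, distant component to its initial law.

**Proposition 7 (A distant component).** *Let $z$ minimize over $\mathcal Z_{\rm G}$. Take $k$, $v$, $b\in\mathcal U_k$ and $0<\rho<\rho_0:=v^\top W_kv$. Put $\bar u=K\mathcal Ov+b$, $a=Fv+\mathcal B\bar u$ and $\epsilon=e^{-\rho L^2/2}$. As $L\to\infty$, there are single-agent designs with*
$$J\le p^{\rm G}+\frac{\epsilon L^2}{2}\Big[\ell(v,\bar u)-\rho+\big(a^\top\Sigma_T^{-1}a-\rho\big)^++o(1)\Big].$$
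*For the moment penalty, the same bound holds without the term $(\cdot)^+$.*

*Proof.* Let $(x^\circ,u^\circ,x_T^\circ)$ be the variables of the Gaussian design. Put $x=x^\circ+\chi Lv$, where $\chi$ is an independent Bernoulli variable with mean $\epsilon$. Given $\chi$, the statistic
$$\rho_0^{-1/2}\,v^\top\mathcal O_k^\top(I+\mathcal O_kD_0\mathcal O_k^\top)^{-1}\eta_{\le k}$$
has law $\mathcal N(\chi L\sqrt{\rho_0},1)$. Fix $\rho'\in(\rho,\rho_0)$, and let $\hat\chi$ indicate that the statistic exceeds $L\sqrt{\rho'}$. Then, for some $\delta>0$,
$$\mathbb P(\hat\chi\ne\chi)\le e^{-\rho'L^2/2}+\epsilon e^{-(\sqrt{\rho_0}-\sqrt{\rho'})^2L^2/2}\le2\epsilon^{1+\delta}.$$

Use the causal policy $u=K\eta+\omega+\hat\chi Lb$. It yields
$$(x,u,x_T)=(x^\circ,u^\circ,x_T^\circ)+\chi L(v,\bar u,a)+(\hat\chi-\chi)L(0,b,\mathcal Bb).$$
The last term changes the second moments by $o(\epsilon)$, by Hölder's inequality with a large exponent on the Gaussian factor. It lowers $h(x_T)$ by at most $o(\epsilon)$, by (P2). The middle term adds $\epsilon L^2$ times the outer product of $(v,\bar u,a)$ to the second moments.

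It remains to estimate the entropy gained from the middle term. Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $P_i=\mathcal N(iLa,\Sigma)$. Then
$$\begin{aligned}h(X+\chi La)-h(X)&=I(\chi;X+\chi La)\ge\epsilon D_{\rm KL}\big(P_1\|(1-\epsilon)P_0+\epsilon P_1\big)\\&\ge\epsilon\Big(\mathbb E_{P_1}\min\Big\{\log\frac1\epsilon,\log\frac{dP_1}{dP_0}\Big\}-\log2\Big)\\&=\frac{\epsilon L^2}2\big(\min\{\rho,a^\top\Sigma^{-1}a\}+o(1)\big).\end{aligned}$$
Apply this to $(x_T^\circ,a)$ and to $(x^\circ,v)$. In the second case the minimum is $\rho$, since $D_0^{-1}\succeq W_k$. Adding the terms and using $\Sigma_\beta^{-1}=Q+\Sigma_T^{-1}$ proves the first claim. The moment penalty changes by $\frac12\epsilon L^2(a^\top Qa+o(1))$, which proves the second. ∎

Propositions 4, 6 and 7 now give the first main result.

**Theorem 8 (Exact condition for Gaussian optimality).** *Let $z$ minimize $f$ over $\mathcal Z_{\rm G}$. The following are equivalent:*

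*(a) $p^*=p^{\rm G}$.*

*(b) $\ell$ is proper, and*
$$\sum_{j=k}^ND_j\Theta_jD_j\preceq D_k\qquad\text{for }k=1,\dots,N. \tag{16}$$

*(c) $q_1=p^{\rm G}$.*

*They imply the following statement, and under Assumption 1 they are equivalent to it:*

*(d) $p_1=p^{\rm G}$, that is, a Gaussian design is globally optimal for (2).*

*Proof.* By Theorem 3, (a) implies (c) and (d). Inequality (13) with $k=1$ makes $\ell$ proper, so Proposition 4(c) shows that (13) is equivalent to (b).

Assume (c). Proposition 7 with $\rho\uparrow\rho_0$ gives (13) whenever $v^\top W_kv>0$. Such vectors are dense because $C\ne0$, so (13) holds.

Assume (d) and Assumption 1. If (13) failed, we could take $(k,v,b)$ from Proposition 6(b). The bracket in Proposition 7 would then be negative for $\rho$ near $\rho_0$ and large $L$, contradicting (d).

Finally, assume (b) and let $z'\in\mathcal Z$. Let $\dot\Lambda_j$ be the derivative of $\Lambda_j$ at $t=0$ along $D+t(D'-D)$. The differences $\Lambda_k-\Lambda_{k-1}$ vanish at $t=0$ and are positive semidefinite afterwards, so $\dot\Lambda_k\succeq\dot\Lambda_{k-1}$. At $z$ we have $D_j^+=D_{j+1}$. Summation by parts in (12), with the first identity of Proposition 4(c), gives
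$$2\dot g=\sum_{k=1}^N\operatorname{tr}\Big[(\dot\Lambda_k-\dot\Lambda_{k-1})\Big(D_k-\sum_{j\ge k}D_j\Theta_jD_j\Big)\Big]\ge0 .$$
Since $g$ is convex, $g(D')\ge g(D)$. Proposition 4(a) gives $f(z')\ge f(z)$, which proves (a). ∎

Under Assumption 1 the alternative does not depend on the number of agents. Either $p_n=p^{\rm G}$ for all $n$, or $p_n<p^{\rm G}$ for all $n$.

The second case is common. Suppose that $A$ is invertible and that some input $u$ steers a state $v$ to the origin with
$$v^\top C^\top V^{-1}Cv>v^\top\Sigma_\alpha^{-1}v+\tfrac2\gamma\|u\|^2 .$$
The proof of Proposition 5 shows that $W_1\to C^\top V^{-1}C$ as $\Sigma_\beta\to0$. Hence (13) fails, with $k=1$ and $b=u-K\mathcal Ov$, for every sufficiently concentrated target.

### 5.2 Beyond Gaussian marginals

With many agents, the layers need not be told to the controller. They can be encoded in the initial law and decoded from the measurements.

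**Theorem 9 (Exact value for many agents).** *For every system, $q_n\to p^*$. Under Assumption 1, also $p_n\to p^*$.*

*Proof.* By Theorem 3, only upper bounds are needed. Take a layered model for a minimizer over $\mathcal Z$. Fix $\delta\in(0,1)$, and put $m_k=\lceil e^{n(1-\delta)R_k}\rceil$, $m=\prod_km_k$ and $R=\sum_kR_k$.

*The design.* For each $k$ and each string $(i_1,\dots,i_k)$ with $1\le i_j\le m_j$, draw an independent codeword $s_k(i_{\le k})\sim\mathcal N(0,\tau_k)^{\otimes n}$. Given this codebook $\mathcal C$, let $\mu_{\mathcal C}$ be the law of
$$x=\sum_ks_k(i_{\le k})+r,$$
where $i$ is uniform and $r\sim\mathcal N(0,\Gamma_N)^{\otimes n}$. After averaging over $\mathcal C$, the variables $(s,r,w)$ are $n$ independent copies of the layered model.

At time $k$ the controller subtracts the layers already decoded and decodes $i_k$ from $\eta_{\le k}$, treating the later layers and $r$ as noise. With the correct earlier layers, this channel has mutual information $R_k$. If $R_k=0$, there is nothing to decode. By (P3) and a union bound, the error probability tends to zero.

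Let $\hat s_k$ be the decoded codeword, replaced by zero if its squared norm exceeds $n(1+\operatorname{tr}\tau_k)$. Use the policy $u=K\eta+\sum_kK_k\hat s_k+\omega$ for each agent. Let $u^\circ,x_T^\circ$ be the variables obtained with $s_k$ in place of $\hat s_k$.

We have $\hat s=s$ with probability $1-o(1)$, and $\|s_k\|^2/n$ is uniformly integrable. Given $\mathcal C$, the difference $x_T-x_T^\circ$ takes at most $m^2$ values. With (P2), these facts give
$$\mathbb E\|u-u^\circ\|^2=o(n),\qquad h(x_T|\mathcal C)\ge h(x_T^\circ|\mathcal C)-o(n). \tag{17}$$

*The initial entropy.* Fano's inequality and (9) give
$$h(x|\mathcal C)=h(r)+I(i;x|\mathcal C)\ge n\big[\Phi(D)+\tfrac d2\log2\pi e-\delta R\big]-o(n).$$
Hence the first two terms of $J$ have mean at most $n[p^*-\Psi_\beta(\Sigma_T)+\delta R+o(1)]$ over codebooks.

By (17) and the law of large numbers, $\frac1n\sum_j\mathbb E[x_T^jx_T^{j\top}|\mathcal C]\to\Sigma_T$ in probability. The first two terms of $J$ are nonnegative, so one codebook satisfies both estimates. Thus $\limsup q_n\le p^*+\delta R$.

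*The terminal entropy.* Let Assumption 1 hold. Let $\pi(\cdot)$ and $\pi(\cdot|s_{\le k})$ be the Gaussian densities of $x_T^\circ$ in the $n$-fold layered model. They exist because $FD_NF^\top\succ0$. Given $\mathcal C$, the density of $x_T^\circ$ is $\pi_{\mathcal C}=m^{-1}\sum_{i'}\pi(\cdot|s(i'))$.

Condition on $i$, $s(i)$ and $x_T^\circ$. The strings $i'$ whose common prefix with $i$ has length $k$ form a fraction at most $(m_1\cdots m_k)^{-1}$ of all strings. Each contributes a term with conditional mean $\pi(x_T^\circ|s_{\le k})$. By Jensen's inequality,
$$h(x_T^\circ)-h(x_T^\circ|\mathcal C)=\mathbb E\log\frac{\pi_{\mathcal C}(x_T^\circ)}{\pi(x_T^\circ)}\le\mathbb E\log\sum_{k=0}^N\frac{\pi(x_T^\circ|s_{\le k})}{m_1\cdots m_k\,\pi(x_T^\circ)} .$$
The logarithm of the $k$-th density ratio is a sum of $n$ i.i.d. integrable terms. Their mean is the single-agent quantity $I(s_{\le k};x_T)$, which is at most $R_1+\dots+R_k$ by Proposition 6(a). Bound the sum by $N+1$ times its largest term and apply the law of large numbers in $L^1$. The right side is then at most $n\delta R+o(n)$.

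With (17), the mean of $J/n$ over codebooks is at most $p^*+2\delta R+o(1)$. Choose a codebook that is no worse than the mean, and let $\delta\downarrow0$. ∎

The two theorems lead to the following procedure.

> **Algorithm 1: UDC with noisy measurements**
>
> 1. **Relaxed problem (convex).** Minimize $f$ over $\mathcal Z$. Record $p^*$ and $D_N^*$.
> 2. **Gaussian test (convex).** Put $\Lambda=(D_N^*)^{-1}-G_N$. If $\Lambda\succ0$, fix $D_k=(\Lambda+G_k)^{-1}$ and minimize $f$ over the remaining variables. If the value is $p^*$, return this Gaussian design with mass $\sqrt{c_\alpha c_\beta}\,e^{-p^*/2}$.
> 3. **Coded design.** Otherwise return $p^*$ and the layers found in Step 1.

All minimizers over $\mathcal Z$ share the same $D_N^*$, because $-\log\det$ is strictly convex. Step 2 therefore succeeds exactly when $p^*=p^{\rm G}$, and its output is then globally optimal. If it fails and Assumption 1 holds, no Gaussian design is optimal for (2), and Theorem 9 turns the layers into asymptotically optimal designs for many agents.

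## 6. A Single Agent and Sphere Packing

When the Gaussian test fails, Theorem 9 does not give $p_1$. The next result shows what a formula for $p_1$ would have to contain. Let $\Delta_d$ be the largest density of a packing of congruent balls in $\mathbb R^d$, and let $|B_\varrho|$ be the volume of a ball of radius $\varrho$.

**Theorem 10 (Sphere-packing limit).** *Let $T=2$, $A=B=C=I_d$, $V=\sigma^2I$ and $\Sigma_\beta=\sigma^4I$. Put $\varrho=2\sigma\sqrt{\log(1/\sigma)}$ and $Z=\det(I+2\Sigma_\alpha/\gamma)^{-1/2}$. As $\sigma\to0$, the optimal mass $c^*=\sqrt{c_\alpha c_\beta}\,e^{-p_1/2}$ satisfies*
$$\frac{(c^*)^2}{c_\alpha c_\beta}=(1+o(1))\,\Delta_d\,\frac{Z\,(8\pi\sigma^4)^{d/2}}{|B_\varrho|}.$$
*The ratio of $c^*$ to the mass of the best Gaussian design tends to infinity.*

*Proof.* Put $\lambda=\log(1/\sigma)$ and $U(x)=-\log\bar\alpha(x)+\|x\|^2/\gamma$, so that $\int e^{-U}=Z$. In a fixed cube, the largest $2\varrho$-separated set has $(1+o(1))\Delta_d/|B_\varrho|$ points per unit volume. Riemann sums over small cubes therefore give
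$$S(\varrho):=\sup\Big\{\sum_ie^{-U(a_i)}:\ \|a_i-a_j\|\ge2\varrho\text{ for }i\ne j\Big\}=(1+o(1))\frac{\Delta_dZ}{|B_\varrho|}. \tag{18}$$
Restricting to $\|a_i\|\le\lambda$ does not change these asymptotics. Fix $\delta\in(0,1)$.

*Upper bound on $p_1$.* Choose points with $\|a_i\|\le\lambda$ that asymptotically attain $S((1+\delta)\varrho)$. Let $x=a_\iota+r$, where $\mathbb P(\iota=i)\propto e^{-U(a_i)}$ and $r\sim\mathcal N(0,2\sigma^4I)$. Let $u=-a_{\hat\iota}$, where $a_{\hat\iota}$ is the point nearest to $y_1$.

An error implies $2(1+\delta)\varrho\le\|a_\iota-a_{\hat\iota}\|\le2\|r+\sigma w_1\|$. Gaussian tail bounds give
$$\mathbb P(\hat\iota\ne\iota)\le\sigma^{2(1+\delta)^2+o(1)},\qquad\mathbb E\|a_\iota-a_{\hat\iota}\|^2=o(\sigma^4).$$
There are $e^{O(\lambda)}$ points. By (P2), $h(x)\ge h(r)+\operatorname{Ent}(\iota)-o(1)$ and $h(x_T)\ge h(r)-o(1)$. Substituting in (3),
$$J\le-\log S((1+\delta)\varrho)-\tfrac d2\log(8\pi\sigma^4)+o(1). \tag{19}$$

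*Lower bound on $p_1$.* By (19), it suffices to consider designs with $J=O(\lambda)$. Write $\mathbb E\|x+u\|^2=td\sigma^4$. By (P1), the terminal penalty is at least $\frac d2(t-1-\log t)$, so $t=O(\lambda)$. Since $\mathbb E\|u\|^2=O(\lambda)$, it follows that $\mathbb E\|u\|^2=\mathbb E\|x\|^2+o(1)$. Hence
$$J\ge\mathbb EU(x)-h(x)+\tfrac d2(t-1-\log t)-o(1). \tag{20}$$

Let $\mathcal R(a)$ be the mean of $\|a+u\|^2$ when the initial state is $a$. Put $\mathcal G=\{\mathcal R\le\sigma^4\lambda^3\}$. By Markov's inequality, $\theta:=\mu(\mathcal G)=1-O(\lambda^{-2})$.

We now use Le Cam's two-point argument. Let $\phi_a$ be the density of $\mathcal N(a,\sigma^2I)$. For $a,a'\in\mathcal G$ at distance $s$,
$$2\sigma^4\lambda^3\ge\mathcal R(a)+\mathcal R(a')\ge\frac{s^2}2\int\min(\phi_a,\phi_{a'})=s^2\,\mathbb P\Big(\mathcal N(0,1)>\frac s{2\sigma}\Big).$$
For $\sigma^2\lambda^2\le s\le\sigma$, the right side is at least a constant times $\sigma^4\lambda^4$. For $\sigma\le s\le2(1-\delta)\varrho$, it is at least $\sigma^{2+2(1-\delta)^2+o(1)}$. Both are impossible for small $\sigma$. Thus $\mathcal G$ splits into clusters of diameter at most $\sigma^2\lambda^2$, at mutual distances at least $2(1-\delta)\varrho$.

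The diameters are $o(\sigma)$. Within one cluster, the densities $\phi_a$ therefore have a common minorant $\phi$ of integral $1-o(1)$, uniformly over clusters. Averaging
$$\mathcal R(a)\ge\int\mathbb E\|a+u(y,\omega)\|^2\phi(y)\,dy$$
over the cluster shows that the trace of its covariance is at most $1+o(1)$ times its mean risk. Let $\iota$ be the index of the cluster containing $x$. By (P1) and concavity,
$$h(x\,|\,\iota,\,x\in\mathcal G)\le\tfrac d2\log(2\pi e\,t\sigma^4)+o(1).$$

Choose in each cluster a point that nearly minimizes $U$. The Gibbs inequality gives
$$\operatorname{Ent}(\iota|x\in\mathcal G)-\mathbb E[U|x\in\mathcal G]\le\log S((1-\delta)\varrho),$$
$$h(x|x\notin\mathcal G)-\mathbb E[U|x\notin\mathcal G]\le\log Z .$$
The indicator of $\mathcal G$ has entropy $o(1)$. Substituting these bounds in (20),
$$J\ge-\theta\Big[\log S((1-\delta)\varrho)+\tfrac d2\log(2\pi e\sigma^4)\Big]+\tfrac d2\big[t-1-(1+\theta)\log t\big]-o(1).$$
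The first bracket is $O(\lambda)$, so its factor $\theta$ may be replaced by $1$. The minimum of the second bracket over $t$ tends to $1-2\log2$. Therefore
$$J\ge-\log S((1-\delta)\varrho)-\tfrac d2\log(8\pi\sigma^4)-o(1).$$
Combining this with (18) and (19), and letting $\delta\downarrow0$, proves the formula.

*Gaussian designs.* Taking $D_0=\sigma^4I$ and zero control shows that $p^{\rm G}=O(\lambda)$. A minimizer thus has $D_1\preceq\Sigma_T\preceq O(\sigma^4\lambda)I$. Since $D_0^{-1}=D_1^{-1}-\sigma^{-2}I$, we get $D_0\preceq2\Sigma_T$. Consequently
$$p^{\rm G}\ge\Psi_\beta(\Sigma_T)-\tfrac12\log\det\Sigma_T-O(1)\ge2d\lambda-O(1),$$
whereas $p_1=d\lambda+O(\log\lambda)$. ∎

In dimensions 8 and 24, asymptotically optimal initial measures can therefore be built on the $E_8$ and Leech lattices (Viazovska, 2017; Cohn et al., 2017).

**Remark.** Fauß et al. (2018) state that a Gaussian prior minimizes the minimum mean-square error over a KL ball centered at a Gaussian. The construction above shows that this cannot hold in general. For $d=1$ it has error $O(\sigma^4)$ at divergence at most $\lambda+O(\log\lambda)$, while a Gaussian prior with that error has divergence at least $2\lambda-O(1)$. Their result on the maximizing prior is not affected.

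## 7. Numerical Example

Take $d=1$, $T=2$, $A=B=C=1$, $V=1/2$, $\gamma=2$, $\Sigma_\alpha=10$ and $\Sigma_\beta=229/3861\approx0.059$. Condition (A2) holds, and the convex program can be solved exactly.

For $Q=9$ we have $\Theta_0=1$ and $\Theta_1=8.1$, and the best policy is $u=-0.9\,\xi_1$. The function
$$2g=D_0+8.1D_1-\log(1+2D_0)-\log D_1$$
is minimized at $D_0=1/2$ and $D_1=10/81$. Then $\Sigma_T=229/1800$ and $\Sigma_\beta^{-1}-\Sigma_T^{-1}=9$. This point therefore minimizes $f$, and $p^*\approx1.719$. The inequality (5) is strict, since the Kalman error would be $1/4$. The associated code has rate $R_1=\frac12\log(122/81)\approx0.205$ per agent.

Solving the stationarity equations on $\mathcal Z_{\rm G}$ numerically gives $D_0\approx0.180$ and $p^{\rm G}\approx1.754$. For one scalar step, (16) reads $\Theta_1D_1\le1$, and here $\Theta_1D_1\approx1.11$. The two solutions behave differently. The Gaussian design narrows the initial law in order to reach the target. The coded design keeps almost three times the initial variance and arranges it in clusters that the controller can tell apart.

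## 8. Conclusion

We have shown that one convex program governs UDC with noisy measurements. Under Assumption 1 it decides Gaussian optimality exactly and gives the optimal cost for many agents. For terminal penalties on second moments, both statements hold for every system. For a single agent, the optimal value contains the sphere-packing problem.

For the KL terminal penalty outside Assumption 1, we have proved only the lower bound and the sufficiency of (16). The exact answer in that range, which includes tasks that spread the measure, remains open. Process noise is also not treated here.
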